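# THE LIMITS OF IMPORTANCE SAMPLING AND STRATIFICATION FOR PRICING OPTIONS WITH LIPSCHITZ LOG-PAYOFFS

Claude

*Autonomous unpublished manuscript*

This paper determines how many evaluations are needed, in the worst case, to price a positive payoff of a Gaussian vector to fixed relative accuracy when the gradient of the log-payoff lies in a given compact convex set. Let $\kappa=\inf_r\{r^2+\log\mathcal N(r)\}$, where $\mathcal N(r)$ is the covering number of the set. Once $\kappa$ exceeds a constant, the answer is $\exp(\Theta(\kappa))$, with constants independent of the set and the dimension. It is attained by drawing the drift at random from a net. A single drift combined with stratification along linear directions is governed instead by the Kolmogorov widths of the set. We apply these results to positive path-dependent payoffs of elasticity at most $\lambda$ in the Black–Scholes model, with $v=\lambda^2\sigma^2T$ large and at least $\sqrt v$ equally spaced dates. A single drift with a product grid of strata can require $\exp(c\sqrt v)$ paths, whereas the optimal cost is $\exp(\Theta(v^{1/3}))$. The order of this exponent is unchanged when an asymptotically optimal drift exists and is supplied in advance.

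KEY WORDS: Monte Carlo methods, variance reduction, lower bounds, metric entropy, Kolmogorov widths

## 1. INTRODUCTION

This paper examines how far the method of Glasserman, Heidelberger, and Shahabuddin (1999), henceforth GHS, can be improved. The problem is to estimate

$$\alpha(F)=E[e^{F(Z)}],\qquad Z\sim N(0,I_n).$$

GHS move the mean of $Z$ to a maximizer $\mu$ of $F(z)-\frac12|z|^2$ and then stratify along a few directions. Their Theorem 2.1 concerns the rescaled log-payoff $F(\sqrt\epsilon z)/\epsilon$. It shows that the drift $\mu/\sqrt\epsilon$ gives a *relative second moment* (second moment divided by squared mean) of $e^{o(1/\epsilon)}$ if and only if

$$F(z)-\tfrac12|z|^2+\tfrac14|z-\mu|^2\le F(\mu)-\tfrac12|\mu|^2\quad\text{for all }z.\tag{1.1}$$

Their Theorem 4.1 identifies the best direction when $F$ is quadratic. They suggest that using deterministic drifts should limit the method's sensitivity to dimension. The first theorem, however, holds $n$ fixed, and neither compares the method with arbitrary algorithms at a given noise level.

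We make this comparison uniformly in $n$. For differentiable $F$ the GHS drift solves $\mu=\nabla F(\mu)$, so it is natural to classify payoffs by the range of $\nabla F$. For a nonempty compact convex set $\Gamma\subset\mathbf R^n$, let $\mathcal F(\Gamma)$ consist of the Lipschitz functions with $\nabla F\in\Gamma$ almost everywhere. Equivalently, $F(x)-F(y)\le\max_{\theta\in\Gamma}\theta'(x-y)$ for all $x,y$. An *$r$-net* is a finite subset of $\Gamma$ that comes within Euclidean distance $r$ of every point of $\Gamma$. Let $\mathcal N(r)$ be the least size of an $r$-net, and set

$$\kappa(\Gamma)=\inf_{r>0}\{r^2+\log\mathcal N(r)\}.\tag{1.2}$$

Throughout, $c$ and $C$ denote positive universal constants whose values may change.

We obtain three results. First, a drift drawn uniformly from a suitable net has relative second moment at most $e^{C\kappa}$ for all $F\in\mathcal F(\Gamma)$ simultaneously. Second, when $\kappa\ge100$, every algorithm needs $\frac13e^{\kappa/64}$ evaluations for some $F\in\mathcal F(\Gamma)$. Changes of drift therefore achieve the optimal cost up to a fixed power in every dimension, provided many drifts are mixed. Third, the worst-case variance of one drift with $k$ stratified directions is governed by how well $\Gamma$ is approximated by affine subspaces, even if the drift and directions are chosen with full knowledge of $F$.

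A class of path-dependent options shows the size of the difference. In the Black–Scholes model with $n$ equally spaced dates,

$$\log S_i=a_i+\sigma\sqrt{T/n}\,(Z_1+\cdots+Z_i),$$

with $a_i$ deterministic. Say that a positive payoff $g$ has *elasticity at most $\lambda$* if

$$|\log g(S)-\log g(\tilde S)|\le\lambda\max_i|\log S_i-\log\tilde S_i|.\tag{1.3}$$

The average $\bar S$, the maximum, the minimum, and the floored average $K+(\bar S-K)^+$ all satisfy this with $\lambda=1$. Put $v=\lambda^2\sigma^2T$; the GHS scaling replaces $v$ with $v/\epsilon$. For large $v$ and $n\ge\sqrt v$, the worst-case numbers of evaluations are as follows.

| Method | Evaluations |
|---|---|
| Best single drift | $\exp(\Theta(v))$ |
| Best single drift with a product grid of strata | at least $\exp(c\sqrt v)$ |
| Drift drawn from a net | at most $\exp(Cv^{1/3})$ |
| Any algorithm, even if given a drift satisfying (1.1) | at least $\exp(cv^{1/3})$ |

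Mixtures of tilted distributions have a long history in rare event simulation. See Sadowsky and Bucklew (1990), and Glasserman and Wang (1997) for failures of a single tilt. Bucklew, Nitinawarat, and Wierer (2004), Deo and Murthy (2021), and Setayeshgar and Wang (2026) construct samplers that serve whole classes of problems, with asymptotic guarantees. Guasoni and Robertson (2008) carry the GHS drift to continuous time. Étoré et al. (2011) and Jourdain, Lapeyre, and Sabino (2011) improve the selection of strata and directions. Lower bounds for related integration problems under log-concavity appear in Mathé and Novak (2007) and Ge, Lee, and Lu (2020), and a recent preprint (arXiv:2612.35381) gives dimension-free query bounds for exact sampling from tilted Gaussian measures. We know of no earlier characterization of the cost for a general gradient set.

Two lines of work are closest to our upper bound. The quantity in equation (1.2) is familiar in information theory, where it gives the order of the minimax redundancy of the family $N(\theta,I_n)$, $\theta\in\Gamma$; see Haussler and Opper (1997), Yang and Barron (1999), and especially Mourtada (2023). That family corresponds to *linear* $F$. We show that admitting all nonlinear $F$ with the same gradients changes the exponent by at most a constant factor.

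The principle that a small set of gradients forces a mixture structure is developed by Eldan (2018) and, with covering numbers on product spaces, by Austin (2019). In Gaussian space, Eldan and Ledoux (2019) bound the transport distance to a mixture in terms of $n$, a bound on the Laplacian of $F$, and the Gaussian width $E[\max_{\theta\in\Gamma}\theta'Z]$. Our bound controls the second moment of the likelihood ratio and involves only $\kappa$. By Sudakov's inequality, $\kappa$ is at most a constant times the width, and it can be far smaller: for the unit ball, $\kappa\le1$ while the width is of order $\sqrt n$.

Section 2 analyzes the random drift, and Section 3 gives the lower bounds for arbitrary algorithms. Section 4 treats stratification. Section 5 works out two examples and Section 6 concludes. Some proofs are deferred to an Appendix.

## 2. IMPORTANCE SAMPLING

### 2.1. Preliminaries

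Write $\gamma$ for $N(0,I_n)$ and $D(\cdot\|\cdot)$ for relative entropy. Fix an $r$-net $\Theta$ of $\Gamma$ and put

$$\Lambda=r^2+\log|\Theta|,\qquad q(x)=\frac1{|\Theta|}\sum_{\theta\in\Theta}e^{\theta'x-|\theta|^2/2}.$$

Adding a uniformly chosen element of $\Theta$ to $Z$ produces a vector $X$ with law $dQ=q\,d\gamma$. The *random drift estimator* $e^{F(X)}/q(X)$ is unbiased. With $p=e^F/\alpha(F)$, its relative second moment is

$$R=\int\frac{p^2}{q}\,d\gamma.\tag{2.1}$$

This is finite because $F$ and $\log q$ are Lipschitz. Let $dP=p\,d\gamma$ be the zero-variance distribution.

Like Eldan (2018), we use the process of Föllmer (1985). Give a path $(X_t)_{0\le t\le1}$ in $\mathbf R^n$ the law with density $p(X_1)$ relative to Wiener measure, and let $\mathcal G_t$ be its filtration. Then $X_1\sim P$, and $\beta_t=X_t-tX_1$ is a Brownian bridge independent of $X_1$. We need two standard consequences of Girsanov's theorem (see Lehec 2013).

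(a) The process $B_t=X_t-\int_0^tu_s\,ds$ is a $\mathcal G_t$-Brownian motion, where for $t<1$

$$u_t=E[\nabla F(X_1)\mid\mathcal G_t]=\frac{E[X_1-X_t\mid\mathcal G_t]}{1-t}.\tag{2.2}$$

The two expressions agree by Gaussian integration by parts. The first shows that $u_t$ is a martingale with values in $\Gamma$.

(b) For any bounded progressively measurable $b_t$, the law of $B_1+\int_0^1b_t\,dt$ has relative entropy at most $\frac12E\int_0^1|b_t|^2dt$ with respect to $\gamma$.

Call a random vector $Y$ *$s$-subgaussian* if $E[e^{a'Y}]\le e^{s^2|a|^2/2}$ for all $a$. Such a vector has mean zero. Conditional expectation preserves the property, by Jensen's inequality. The constants $s$ add under sums of possibly dependent vectors, by Hölder's inequality.

### 2.2. A Bound on Relative Entropy

The drift $u_t$ may fluctuate on arbitrarily many time scales as $t\uparrow1$. Bounding each scale separately would lose a factor equal to the number of scales. The following lemma charges all of them to a single net. Its proof uses convexity to stack the fluctuations into one vector and then decodes them successively, in the manner of superposition coding (Cover 1972).

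LEMMA 2.1. *Suppose that $\Delta_1,\dots,\Delta_m$ take values in $\Gamma-\Gamma$ and that $\Delta_k$ is $(4\cdot8^k)$-subgaussian. Then*

$$\sum_{k=1}^m64^{-k}E|\Delta_k|^2\le80\Lambda.$$

*Proof.* Only marginal laws are involved, so we may take the $\Delta_k$ independent. Set $Y_k=\Delta_k/(4\cdot8^k)$ and $s=\sum_kE|Y_k|^2$. We must show that $s\le5\Lambda$.

Because $\Gamma-\Gamma$ is convex and contains zero,

$$W=\sum_k4^kY_k=\tfrac14\sum_k2^{-k}\Delta_k\in\tfrac14(\Gamma-\Gamma).$$

A nearest point $\hat W$ of $\Theta_0=\frac14(\Theta-\Theta)$ therefore satisfies $|\hat W-W|\le r/2$. For fixed $w\in\Theta_0$, define

$$a_k(w)=4^{-k}\Big(w-\sum_{j>k}4^jY_j\Big),\qquad M(w)=\exp\sum_k\Big(a_k(w)'Y_k-\tfrac12|a_k(w)|^2\Big).$$

The vector $a_k(w)$ depends only on $Y_{k+1},\dots,Y_m$, and $Y_k$ is 1-subgaussian. Integrating out $Y_1,Y_2,\dots$ in that order gives $E[M(w)]\le1$. By Jensen's inequality,

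$$E[\log M(\hat W)]\le\log\sum_{w\in\Theta_0}E[M(w)]\le2\log|\Theta|.\tag{2.3}$$

On the other hand,

$$2\log M(\hat W)=\sum_k\big(|Y_k|^2-|a_k(\hat W)-Y_k|^2\big),$$

and

$$a_k(\hat W)-Y_k=4^{-k}\Big(\hat W-W+\sum_{j<k}4^jY_j\Big).$$

The $Y_j$ are independent and centered, so

$$\sum_kE|a_k(\hat W)-Y_k|^2\le2\sum_k16^{-k}\Big(\frac{r^2}4+\sum_{j<k}16^jE|Y_j|^2\Big)\le\frac{r^2}{30}+\frac{2s}{15}.$$

Equation (2.3) now gives $13s/15\le4\log|\Theta|+r^2/30$, whence $s\le5\Lambda$. □

PROPOSITION 2.1. *For every $F\in\mathcal F(\Gamma)$, $D(P\|Q)\le1281\Lambda$.*

*Proof.* Substituting $X_1=(X_t-\beta_t)/t$ in equation (2.2) yields

$$u_t-X_1=\frac{\beta_t}t-\frac{E[\beta_t\mid\mathcal G_t]}{t(1-t)}.$$

Since $\beta_t\sim N(0,t(1-t)I_n)$, for $t=1-\delta\ge\frac12$ this vector is subgaussian with constant

$$\frac{1+\delta}{\sqrt{t\delta}}\le\frac32\sqrt{2/\delta}.$$

Take $\delta_k=32\cdot64^{-k}$ and $t_k=1-\delta_k$, so that $t_1=\frac12$. The constant at $t_k$ is at most $\frac38\cdot8^k$. The term $X_1$ cancels in $\Delta_k=u_{t_{k+1}}-u_{t_k}$, so $\Delta_k$ is subgaussian with constant $\frac{27}8\cdot8^k$. It also lies in $\Gamma-\Gamma$. Orthogonality of martingale increments and Lemma 2.1 give

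$$\int_{1/2}^1E|u_t-u_{1/2}|^2dt\le\sum_{k\ge1}\delta_kE|\Delta_k|^2\le2560\Lambda.\tag{2.4}$$

Next we round the predicted total drift at time $\frac12$ and absorb the rounding error over the remaining time. The vector

$$\bar u=\int_0^{1/2}u_t\,dt+\tfrac12u_{1/2}$$

belongs to $\Gamma$ and is $\mathcal G_{1/2}$-measurable. Let $\theta$ be a nearest point of $\Theta$. Then

$$Y\equiv X_1-\theta=B_1+\int_{1/2}^1\big[u_t-u_{1/2}+2(\bar u-\theta)\big]dt.$$

The integrand is bounded and adapted, and $u_t-u_{1/2}$ is orthogonal in $L^2$ to $\bar u-\theta$. By (b) and equation (2.4),

$$D(\operatorname{law}(Y)\|\gamma)\le1280\Lambda+r^2.$$

Let $\pi$ be uniform on $\Theta$. Addition maps the law of $(Y,\theta)$ to $P$ and maps $\gamma\otimes\pi$ to $Q$. Data processing and the chain rule give

$$D(P\|Q)\le D(\operatorname{law}(Y,\theta)\|\gamma\otimes\pi)\le D(\operatorname{law}(Y)\|\gamma)+\log|\Theta|\le1281\Lambda.\qquad\square$$

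REMARK 2.1. That the score of a Gaussian-smoothed density has light tails is known; see, for example, Gupta, Lee, and Price (2023). The first step of the proof is a version of this fact.

### 2.3. The Second Moment

A bound on relative entropy does not ordinarily control a variance. It does so here because Proposition 2.1 holds for every gradient set, including that of the integrand in equation (2.1).

THEOREM 2.1. *Let $\Theta$ be an $r$-net of a compact convex set $\Gamma\subset\mathbf R^n$. For every $F\in\mathcal F(\Gamma)$, the random drift estimator satisfies*

$$R\le\exp\{C(r^2+\log|\Theta|)\}.$$

*One may take $C=12000$.*

*Proof.* Let $\tilde p=p^2/(qR)$ and $d\tilde P=\tilde p\,d\gamma$. Since $\nabla\log q$ is a convex combination of points of $\Theta$, we have $\log\tilde p\in\mathcal F(2\Gamma-\Gamma)$. The set $\tilde\Theta=2\Theta-\Theta$ is a $3r$-net of $2\Gamma-\Gamma$ with at most $|\Theta|^2$ points. If $d\tilde Q=\tilde q\,d\gamma$ is the corresponding mixture, Proposition 2.1 gives $D(\tilde P\|\tilde Q)\le9\cdot1281\Lambda$.

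Integrate the pointwise identity

$$\log R=\log\frac{\tilde p}{\tilde q}+2\log\Big[\frac p{\tilde p}\Big(\frac{\tilde q}q\Big)^{1/2}\Big]$$

against $\tilde P$. Jensen's inequality gives

$$\log R\le D(\tilde P\|\tilde Q)+2\log\int(\tilde q/q)^{1/2}dP.\tag{2.5}$$

To bound the last integral, write $X_1=B_1+A$ with $A=\int_0^1u_t\,dt\in\Gamma$, and choose $\theta\in\Theta$ within $r$ of $A$. Retain only this term of $q$, and bound $\tilde q$ by the largest of the exponentials it averages. With $a=\tilde\theta-\theta$,

$$\frac{\tilde q(X_1)}{q(X_1)}\le|\Theta|\max_{\tilde\theta\in\tilde\Theta}\exp\{a'B_1+r|a|-\tfrac12|a|^2\}.$$

Take square roots and sum over all pairs $(\theta,\tilde\theta)$, of which there are at most $|\Theta|^3$. Each $a$ is now deterministic, so

$$\int(\tilde q/q)^{1/2}dP\le|\Theta|^{1/2}\sum_{\theta,\tilde\theta}e^{r|a|/2-|a|^2/8}\le|\Theta|^{7/2}e^{r^2/2}.$$

Equation (2.5) yields $\log R\le(9\cdot1281+7)\Lambda$. □

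REMARKS 2.2. (i) Given the net, each likelihood ratio takes $O(n|\Theta|)$ operations, and $|\Theta|\le e^\Lambda$. The overhead is thus of the same exponential order as the bound on $R$.

(ii) A payoff that vanishes somewhere, such as a call, lies outside the class. If $0\le G\le e^F$ with $F\in\mathcal F(\Gamma)$, the estimator $G(X)/q(X)$ still has second moment at most $e^{C\Lambda}\alpha(F)^2$. The guarantee is then relative to the price of the dominating payoff.

## 3. LOWER BOUNDS FOR ARBITRARY ALGORITHMS

We now allow any algorithm that knows $\Gamma$ and evaluates $F$ at points chosen adaptively and at random. An evaluation returns the germ of $F$ at the point, and hence every derivative that exists there. Other computation is free. The algorithm *prices* $F$ if its output lies in $[\frac12\alpha(F),\frac32\alpha(F)]$ with probability at least $\frac23$. Let $N^*(\Gamma)$ be the infimum, over algorithms that price every $F\in\mathcal F(\Gamma)$, of the worst-case expected number of evaluations.

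We use the classical device of hiding a perturbation in one of many disjoint sets (Bakhvalov 1959).

LEMMA 3.1. *Let $A_1,\dots,A_M$ be disjoint closed sets. Suppose that $F_i=F_0$ outside $A_i$ and that $\alpha(F_i)>3\alpha(F_0)$, $i=1,\dots,M$. An algorithm that prices all of $F_0,\dots,F_M$ makes at least $M/3$ evaluations of $F_0$ on average.*

*Proof.* Let $N$ be that average. For some $i$, the run on $F_0$ visits $A_i$ with probability at most $N/M$. Using the same random numbers, the runs on $F_0$ and $F_i$ coincide unless such a visit occurs. An output of at most $\frac32\alpha(F_0)$ has probability at least $\frac23$ under $F_0$ and at most $\frac13$ under $F_i$. Hence $N/M\ge\frac13$. □

THEOREM 3.1. *For every $n$ and every compact convex $\Gamma\subset\mathbf R^n$ with $\kappa=\kappa(\Gamma)\ge100$,*

$$\tfrac13e^{\kappa/64}\le N^*(\Gamma)\le e^{C\kappa}.$$

*The lower bound holds even if $F$ is known to be convex.*

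*Proof.* For the upper bound, choose a net with $\Lambda\le2\kappa$. Any number of replications exceeding $12R$ suffices by Chebyshev's inequality, and Theorem 2.1 bounds $R$.

For the lower bound, let $r^2=\kappa/2$, so that $\log\mathcal N(r)\ge r^2$. A maximal subset of $\Gamma$ with pairwise distances greater than $r$ is an $r$-net. We may therefore select $M=\lceil e^{r^2/32}\rceil$ such points $\theta_1,\dots,\theta_M$. Define

$$\ell_i(z)=\theta_i'z-\tfrac12|\theta_i|^2,\qquad F_0=\max_{i<j}\tfrac12(\ell_i+\ell_j),\qquad F_i=\max(F_0,\ell_i-1).$$

These are maxima of affine functions with gradients in $\Gamma$, so they are convex and belong to $\mathcal F(\Gamma)$.

We have $F_i=F_0$ outside the closed set $A_i=\{\ell_i-1\ge F_0\}$. On $A_i$, $\ell_i\ge\ell_j+2$ for every $j\ne i$, so these sets are disjoint. Finally, $\alpha(F_i)\ge e^{-1}$, whereas

$$\alpha(F_0)\le\sum_{i<j}e^{-|\theta_i-\theta_j|^2/8}\le\tfrac12M^2e^{-r^2/8}\le2e^{-\kappa/32}<\tfrac13e^{-1}.$$

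Lemma 3.1 completes the proof. □

In this construction, solving the GHS optimization problem would reveal the hidden index. The next result shows that a large cost can remain after that problem is solved and condition (1.1) is verified.

THEOREM 3.2. *Suppose that $\Gamma$ contains the cube $\{\mu+\sum_{j=1}^m\xi_je_j:|\xi_j|\le100\}$, where $e_1,\dots,e_m$ are orthonormal and $m\ge2$. Consider the $F\in\mathcal F(\Gamma)$ that satisfy (1.1) at $\mu$ and equal $\mu'z$ in a neighborhood of $\mu$. An algorithm that prices all of them makes at least $\frac13e^{m/8}$ evaluations on average for one of them.*

*Proof.* See the Appendix.

For these payoffs the asymptotically optimal drift is known and the Hessian at that drift vanishes. The quadratic approximation used to select stratification directions therefore predicts zero variance.

## 4. OPTIMAL STRATIFICATION

### 4.1. Preliminaries on Stratification

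Under a drift $\mu$, the integrand becomes

$$f_\mu(Z)=\exp\{F(Z+\mu)-\mu'Z-\tfrac12|\mu|^2\}.$$

Let $U$ be an $n\times k$ matrix with orthonormal columns, and divide the range of $U'Z$ into finitely many strata. Suppose stratum $j$ has probability $p_j>0$ and conditional variance $\sigma_j^2$, and receives $N_j\ge1$ independent replications. With $N=\sum_jN_j$, the variance of the stratified estimator satisfies

$$\sum_j\frac{p_j^2\sigma_j^2}{N_j}\ge\frac1N\Big(\sum_jp_j\sigma_j\Big)^2\ge\frac1N\Big(E\sqrt{\operatorname{Var}[f_\mu(Z)\mid U'Z]}\Big)^2.\tag{4.1}$$

The first inequality is Cauchy–Schwarz, and is asymptotically attained by optimal allocation. The second follows from the conditional variance decomposition and Jensen's inequality. By martingale convergence, it is attained in the limit along refining partitions that generate the Borel sets (cf. Lemma 4.1 of GHS and Étoré et al. 2011).

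The best relative variance per replication available from one drift and $k$ directions is therefore

$$V_k(F)=\inf_{\mu,U}\ \alpha(F)^{-2}\Big(E\sqrt{\operatorname{Var}[f_\mu(Z)\mid U'Z]}\Big)^2.$$

All choices here may depend on $F$, and $k=0$ means no stratification.

### 4.2. The Worst Case for Optimal Directions

Define the (affine) Kolmogorov widths

$$d_k=\inf_H\max_{\theta\in\Gamma}\operatorname{dist}(\theta,H),$$

where $H$ ranges over affine subspaces of dimension at most $k$. Because the directions may depend on the payoff, a lower bound requires one payoff that defeats every subspace. We build it from a small subset of $\Gamma$.

LEMMA 4.1. *There are $2k+2$ points of $\Gamma$ such that every affine subspace of dimension at most $k$ lies at distance at least $d_{2k}/2$ from one of them.*

*Proof.* See the Appendix.

THEOREM 4.1. *For every compact convex $\Gamma\subset\mathbf R^n$ and $0\le k\le n$,*

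$$\Big[\Big(\frac{e^{d_{2k}^2/8}}{2k+2}-1\Big)^+\Big]^2\le\sup_{F\in\mathcal F(\Gamma)}V_k(F)\le e^{2d_k^2}-1.$$

*Proof.* For the upper bound, choose $\mu$ and $U$ so that $\mu+\operatorname{range}(U)$ attains $d_k$. Given $U'Z$, the function $h=\log f_\mu$ is $d_k$-Lipschitz in the remaining coordinates. Conditionally on $U'Z$, Gaussian concentration gives $E[e^{2h}]\le e^{2E[h]+2d_k^2}$, and Jensen's inequality gives $E[e^h]\ge e^{E[h]}$. Thus

$$\operatorname{Var}[f_\mu\mid U'Z]\le(e^{2d_k^2}-1)E[f_\mu\mid U'Z]^2.$$

Taking square roots and then expectations proves the bound.

For the lower bound, let $\theta_1,\dots,\theta_M$ be the $M=2k+2$ points of Lemma 4.1, and set

$$e^{F(z)}=\frac1M\sum_{i=1}^Me^{\theta_i'z-|\theta_i|^2/2}.\tag{4.2}$$

Then $F\in\mathcal F(\Gamma)$ and $\alpha(F)=1$. Given any $\mu$ and any $U$ with at most $k$ columns, choose $i$ so that $a=\theta_i-\mu$ has a component $a_\perp$ orthogonal to $\operatorname{range}(U)$ of length at least $d_{2k}/2$. Put $a_U=a-a_\perp$. Since $f_\mu(Z)\ge M^{-1}e^{a'Z-|a|^2/2}$,

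$$\sqrt{E[f_\mu^2\mid U'Z]}\ge M^{-1}e^{a_U'Z-|a_U|^2/2}\,e^{|a_\perp|^2/2}.$$

The right side has mean at least $M^{-1}e^{d_{2k}^2/8}$. The result follows because

$$\sqrt{\operatorname{Var}[f_\mu\mid U'Z]}\ge\sqrt{E[f_\mu^2\mid U'Z]}-E[f_\mu\mid U'Z].\qquad\square$$

Additional directions lower the variance but multiply the strata. By a *product grid* we mean the scheme of GHS, in which each stratified direction is cut into at least two intervals and every cell is sampled. It uses at least $2^k$ paths. The resulting trade-off is measured by

$$\omega(\Gamma)=\min_{k\ge0}\{k+d_k^2\}.$$

The same quantity limits what can be gained by changing the covariance as well as the drift.

COROLLARY 4.1. *If $\omega=\omega(\Gamma)$ exceeds a universal constant, there is an $F\in\mathcal F(\Gamma)$ with the following properties.*

(i) *For every drift, choice of directions, product grid, and allocation, a standard error of at most $\alpha(F)$ requires at least $e^{\omega/10}$ paths.*

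(ii) *Importance sampling from any nondegenerate $N(\mu,\Sigma)$ has relative second moment at least $e^{\omega/50}$.*

*Proof.* Use equation (4.2) with $k=\lfloor\omega/4\rfloor$. Then $d_{2k}^2\ge\omega-2k\ge\omega/2$ and $M\le\omega/2+2$.

With at most $k$ directions, equation (4.1) and the preceding proof force $N\ge(e^{\omega/16}/M-1)^2$. With more than $k$, we have $N\ge2^{\omega/4}$. Both exceed $e^{\omega/10}$ for large $\omega$, which proves (i).

For (ii), the zero-variance distribution dominates $M^{-1}N(\theta_i,I_n)$ for each $i$. By Jensen's inequality, the relative second moment is at least $M^{-2}e^{D_i}$, where

$$D_i=D(N(\theta_i,I_n)\|N(\mu,\Sigma))=\tfrac12(\theta_i-\mu)'\Sigma^{-1}(\theta_i-\mu)+\tfrac12\sum_j\big(\log s_j+s_j^{-1}-1\big)$$

and the $s_j$ are the eigenvalues of $\Sigma$. Every term is nonnegative. If more than $k$ eigenvalues exceed 2, then $D_i\ge(\log2-\frac12)\omega/8\ge\omega/42$. Otherwise, apply Lemma 4.1 to $\mu$ plus the span of the corresponding eigenvectors. For some $i$ this gives $D_i\ge d_{2k}^2/16\ge\omega/32$. Finally, $M^{-2}e^{\omega/42}\ge e^{\omega/50}$ for large $\omega$. □

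## 5. EXAMPLES

### 5.1. Path-Dependent Options of Bounded Elasticity

Let $\mathbf 1_i\in\mathbf R^n$ have ones in its first $i$ coordinates and zeros elsewhere. Condition (1.3) says exactly that the log-payoff belongs to $\mathcal F(\Gamma_v)$, where

$$\Gamma_v=\sqrt{v/n}\ \operatorname{conv}\{\pm\mathbf 1_1,\dots,\pm\mathbf 1_n\},\qquad v=\lambda^2\sigma^2T.$$

THEOREM 5.1. *Suppose that $v$ exceeds a universal constant and that $n\ge\sqrt v$.*

(i) *The optimal cost satisfies $\exp(cv^{1/3})\le N^*(\Gamma_v)\le\exp(Cv^{1/3})$. The lower bound holds even among payoffs that satisfy (1.1) with $\mu=0$ and are constant near the origin.*

(ii) *For $0\le k\le\sqrt v/5$,*

$$\exp\Big(\frac{cv}{k+1}\Big)\le\sup_{F\in\mathcal F(\Gamma_v)}V_k(F)\le\exp\Big(\frac{2v}{k+1}\Big).$$

(iii) *For some payoff in the class, every single drift with a product grid needs $\exp(c\sqrt v)$ paths to make the standard error at most the price. For the same payoff, every normal sampling density has relative second moment at least $\exp(c\sqrt v)$.*

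*Proof.* See the Appendix.

In the GHS scaling, $v$ is proportional to $1/\epsilon$. Part (i) then identifies the best bound that can replace the factor $e^{o(1/\epsilon)}$ uniformly over this class and over the number of dates. It is $\exp(\Theta(\epsilon^{-1/3}))$, and the random drift attains it without condition (1.1).

The gap between (i) and (iii) has a simple source. The drifts in $\Gamma_v$ are sequences of bounded variation whose jumps can occur at any date. A subspace must resolve all these dates at once, while each member of a net can place its jumps where they are needed. The same phenomenon separates linear from nonlinear estimation of functions of bounded variation (Donoho and Johnstone 1998).

### 5.2. Options on Many Assets

Now let $S_1,\dots,S_n$ in condition (1.3) be the terminal prices of independent assets with common volatility $\sigma$. Then $\Gamma$ is the $\ell^1$ ball of radius $\sqrt v$.

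Any $k$-dimensional linear subspace lies at squared distance at least $1-k/n$ from some unit coordinate vector. Since $\Gamma$ is symmetric, translating the subspace does not help, and $d_k^2\ge v(1-k/n)$. Hence $\omega\ge\min(v,n)$.

For $\kappa$ we use Maurey's sampling argument. Each $\theta\in\Gamma$ is the mean of a random vertex, and the average of $m$ independent copies has mean squared error at most $v/m$. The averages of $m$ vertices thus form a $\sqrt{v/m}$-net, and

$$\kappa\le v/m+m\log(2n).$$

Take $v$ large, $n=\lceil v\rceil$, and $m=\lceil\sqrt{v/\log v}\,\rceil$. Crude Monte Carlo has relative second moment at most $e^{2v}$. A single drift with a product grid can still require $e^{v/10}$ paths, so it improves the worst-case exponent by at most a constant factor. The random drift requires only $\exp(C\sqrt{v\log v})$ paths.

## 6. CONCLUDING REMARKS

Among positive payoffs with a prescribed convex set of log-gradients, stratification is limited by the widths of the set, and the cost of the best algorithm is determined by its entropy. Mixing deterministic drifts reaches that cost up to a universal power.

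These are worst-case statements about exponents, and our constants are far too large to rank methods at ordinary parameter values. They are consistent with the large gains GHS report for nearly one-dimensional payoffs. We have not determined the best constants in Theorem 3.1. Nor do we know whether knowledge of a drift satisfying (1.1) leaves the exponent of order $\kappa(\Gamma)$ for every $\Gamma$, as it does in Theorem 5.1.

## APPENDIX

We give here the proofs of Theorem 3.2, Lemma 4.1, and Theorem 5.1.

*Proof of Theorem 3.2.* By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{-1,1\}^m$. Greedy selection therefore gives a set $\mathcal C$ of at least $e^{m/8}$ sign vectors, any two of which differ in more than $m/4$ coordinates.

Let $\rho$ denote $\ell^1$ distance in $\mathbf R^m$. Put $J_0=[-\frac1{100},\frac1{100}]^m$ and $J_\xi=\xi+[-\frac18,\frac18]^m$ for $\xi\in\mathcal C$, and define

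$$h_0(y)=-100\min\{\rho(y,J_0),m/8\},\qquad h_\xi(y)=\max\{h_0(y),-100\rho(y,J_\xi)\}.$$

For each of these functions $h$, let

$$F(z)=\mu'z+h(y),\qquad y_j=e_j'(z-\mu).$$

The partial derivatives of $h$ are bounded by 100, so $F\in\mathcal F(\Gamma)$. Also $h\le0$, and $h=0$ near the origin. Since

$$F(z)-\tfrac12|z|^2=\tfrac12|\mu|^2-\tfrac12|z-\mu|^2+h(y),$$

condition (1.1) holds.

We have $h_\xi=h_0$ outside the closed $\ell^1$ ball of radius $m/4$ about $\xi$. These balls are disjoint, because their centers are more than $m/2$ apart.

A change of drift gives $\alpha(F)=e^{|\mu|^2/2}E[e^{h(Y)}]$ with $Y\sim N(0,I_m)$. Let $\phi$ be the standard normal density. Bounding it above by $(2\pi)^{-1/2}$, we get

$$E[e^{h_0(Y)}]\le e^{-100m/8}+\Big(\frac{4}{100\sqrt{2\pi}}\Big)^m\le2e^{-4m}.$$

On the other hand,

$$E[e^{h_\xi(Y)}]\ge\Pr(Y\in J_\xi)\ge(\phi(9/8)/4)^m\ge e^{-3m}.$$

The ratio of the prices is at least $e^m/2>3$, and Lemma 3.1 applies. □

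*Proof of Lemma 4.1.* We adapt the maximal volume construction of an Auerbach basis. Assume $d_{2k}>0$, since otherwise there is nothing to prove, and put $m=2k+1$. Choose $\theta_0,\dots,\theta_m\in\Gamma$ spanning a simplex of maximal $m$-dimensional volume. This volume is positive.

By maximality, each vertex is a point of $\Gamma$ farthest from the affine hull of the other vertices. That hull has dimension $2k$, so every height of the simplex is at least $d_{2k}$.

Let $L$ be the $m$-dimensional linear space parallel to the simplex, and let $g_i\in L$ be the gradient of the $i$th barycentric coordinate. Then $|g_i|\le1/d_{2k}$ and $\sum_ig_i=0$. Differentiating the barycentric representation of a point shows that $\sum_i\theta_ig_i'=\Pi_L$, the orthogonal projection onto $L$.

Consider an affine subspace $\mu+L_0$ with $\dim L_0\le k$, and let $\Pi$ project onto $L_0^\perp$. Then

$$k+1\le\operatorname{tr}(\Pi\,\Pi_L)=\sum_{i=0}^mg_i'\Pi(\theta_i-\mu)\le\frac{2k+2}{d_{2k}}\max_i|\Pi(\theta_i-\mu)|.$$

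This is the required bound. □

*Proof of Theorem 5.1.* We first bound the entropy. Map $x\in\Gamma_v$ to the step function $t\mapsto\sqrt{n/v}\,x_{\lceil nt\rceil}$ on $(0,1]$. This map into $L^2$ divides distances by $\sqrt v$, and each image is a difference of two monotone functions with values in $[0,1]$.

The monotone functions with values in $[0,1]$ can be covered by $e^{C/\delta}$ balls of radius $\delta$ in $L^2$ (Birman and Solomjak 1967; van der Vaart and Wellner 1996, Thm. 2.7.5). Taking differences covers the image of $\Gamma_v$. That image is compact and convex, so projecting the centers onto it produces a net. Thus $\log\mathcal N(r)\le C\sqrt v/r$, and the choice $r=v^{1/6}$ gives $\Lambda\le Cv^{1/3}$. Theorem 2.1 and Chebyshev's inequality prove the upper bound in (i).

For the lower bounds, let $1\le m\le n$ and $b=\lfloor n/m\rfloor\ge n/(2m)$. With $\mathbf 1_0=0$, the vectors

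$$e_j=(\mathbf 1_{jb}-\mathbf 1_{(j-1)b})/\sqrt b,\qquad j=1,\dots,m,$$

are orthonormal. The set $\Gamma_v$ contains $\pm\frac12\sqrt{vb/n}\,e_j$, and hence

$$\pm\sqrt{v/(8m)}\ e_j\in\Gamma_v.\tag{A.1}$$

By convexity, $\Gamma_v$ contains the cube of Theorem 3.2, centered at zero, whenever $100m\le\sqrt{v/(8m)}$. Taking $m=\lfloor(v/80000)^{1/3}\rfloor$ completes the proof of (i).

Next we estimate the widths. For $1\le k\le n$, divide the dates into $k$ consecutive blocks of length at most $2n/k$, and take the subspace of vectors that are constant on each block. A vector $\mathbf 1_i$ is nonconstant on at most one block, so its squared distance from this subspace is at most $n/(2k)$. Together with $d_0^2\le v$, this gives

$$d_k^2\le v/(k+1).\tag{A.2}$$

Conversely, suppose $m=2k+2\le n$. Any linear subspace of dimension at most $k$ lies at squared distance at least $\frac12$ from some $e_j$. For any translate of the subspace, one of the two corresponding points in equation (A.1) is at least as far from the translate as from the subspace itself. Therefore

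$$d_k^2\ge\frac v{32(k+1)},\qquad2k+2\le n.\tag{A.3}$$

If $k\le\sqrt v/5$ and $v$ is large, then $4k+2\le n$, so equation (A.3) applies to $d_{2k}$. Moreover, $v/(k+1)\ge\sqrt v$ dominates $\log(2k+2)$. Part (ii) now follows from Theorem 4.1 and equations (A.2) and (A.3).

Finally, if $2k+2\le\sqrt v$, equation (A.3) gives $d_k^2\ge\sqrt v/16$. Otherwise $k>\sqrt v/2-1$. Hence $\omega(\Gamma_v)\ge\sqrt v/16$ for large $v$, and Corollary 4.1 proves (iii). □

## REFERENCES

AUSTIN, T. (2019): The Structure of Low-Complexity Gibbs Measures on Product Spaces, *Annals Probab.* 47, 4002–4023.

BAKHVALOV, N. S. (1959): On the Approximate Calculation of Multiple Integrals; English translation in *J. Complexity* 31 (2015), 502–516.

BIRMAN, M. S., and M. Z. SOLOMJAK (1967): Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$, *Mat. Sbornik* 73, 331–355.

BUCKLEW, J. A., S. NITINAWARAT, and J. WIERER (2004): Universal Simulation Distributions, *IEEE Trans. Inform. Theory* 50, 2674–2685.

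COVER, T. M. (1972): Broadcast Channels, *IEEE Trans. Inform. Theory* 18, 2–14.

DEO, A., and K. MURTHY (2021): Achieving Efficiency in Black-Box Simulation of Distribution Tails with Self-Structuring Importance Samplers, arXiv:2102.07060.

*The Dimension-Free Query Complexity of Exact Gaussian Tilting* (2026): preprint, arXiv:2612.35381.

DONOHO, D. L., and I. M. JOHNSTONE (1998): Minimax Estimation via Wavelet Shrinkage, *Annals Statist.* 26, 879–921.

ELDAN, R. (2018): Gaussian-Width Gradient Complexity, Reverse Log-Sobolev Inequalities and Nonlinear Large Deviations, *Geom. Funct. Anal.* 28, 1548–1596.

ELDAN, R., and M. LEDOUX (2019): A Dimension-Free Reverse Logarithmic Sobolev Inequality for Low-Complexity Functions in Gaussian Space, arXiv:1903.07093.

ÉTORÉ, P., G. FORT, B. JOURDAIN, and E. MOULINES (2011): On Adaptive Stratification, *Annals Oper. Res.* 189, 127–154.

FÖLLMER, H. (1985): An Entropy Approach to the Time Reversal of Diffusion Processes; in *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 69. Berlin: Springer, 156–163.

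GE, R., H. LEE, and J. LU (2020): Estimating Normalizing Constants for Log-Concave Distributions: Algorithms and Lower Bounds; in *Proceedings of the 52nd ACM Symposium on Theory of Computing*, 579–586.

GLASSERMAN, P., P. HEIDELBERGER, and P. SHAHABUDDIN (1999): Asymptotically Optimal Importance Sampling and Stratification for Pricing Path-Dependent Options, *Math. Finance* 9, 117–152.

GLASSERMAN, P., and Y. WANG (1997): Counterexamples in Importance Sampling for Large Deviations Probabilities, *Annals Appl. Probab.* 7, 731–746.

GUASONI, P., and S. ROBERTSON (2008): Optimal Importance Sampling with Explicit Formulas in Continuous Time, *Finance Stoch.* 12, 1–19.

GUPTA, S., J. C. H. LEE, and E. PRICE (2023): High-Dimensional Location Estimation via Norm Concentration for Subgamma Vectors; in *Proceedings of the 40th International Conference on Machine Learning*.

HAUSSLER, D., and M. OPPER (1997): Mutual Information, Metric Entropy and Cumulative Relative Entropy Risk, *Annals Statist.* 25, 2451–2492.

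JOURDAIN, B., B. LAPEYRE, and P. SABINO (2011): Convenient Multiple Directions of Stratification, *Int. J. Theor. Appl. Finance* 14, 867–897.

LEHEC, J. (2013): Representation Formula for the Entropy and Functional Inequalities, *Ann. Inst. H. Poincaré Probab. Statist.* 49, 885–899.

MATHÉ, P., and E. NOVAK (2007): Simple Monte Carlo and the Metropolis Algorithm, *J. Complexity* 23, 673–696.

MOURTADA, J. (2023): Universal Coding, Intrinsic Volumes, and Metric Complexity, arXiv:2303.07279.

SADOWSKY, J. S., and J. A. BUCKLEW (1990): On Large Deviations Theory and Asymptotically Efficient Monte Carlo Estimation, *IEEE Trans. Inform. Theory* 36, 579–588.

SETAYESHGAR, L., and H. WANG (2026): Importance Sampling for Rainbow Option Pricing, *Stochastic Systems* 16, 90–107.

VAN DER VAART, A. W., and J. A. WELLNER (1996): *Weak Convergence and Empirical Processes*. New York: Springer.

YANG, Y., and A. BARRON (1999): Information-Theoretic Determination of Minimax Rates of Convergence, *Annals Statist.* 27, 1564–1599.
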